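# Label information carried by data depth in networks without block effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the depth-based network classification model of Zhang, Tian, Guan and Gel, link probabilities depend on block effects and on the sample depths of the nodes within two classes. We ask how much the depths alone reveal about the labels. Suppose that there are no block effects, that a positive fraction of the $n$ labels is hidden, and that the mean degree has order $\lambda=n^{1-\gamma}$, $0<\gamma<1$. For smooth, rapidly decreasing attribute densities on $\mathbb R^d$, $d\ge2$, and nonzero coefficients, the label information added by the network has exact order $\lambda^{d/(d+1)}$ under Tukey depth. The upper bound holds for every attribute distribution. Under projection depth the order is $\lambda^{(d-1)/d}$, provided that the density is positive and either $d\ge3$ or $\gamma>1/3$. Under Mahalanobis depth, with both class depths in the model, the information is asymptotic to $\frac14(d+1)(d+2)\ln\lambda$.

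*AMS subject classifications:* 62B10, 62G20, 62H30

*Keywords:* Classification, Complex network, Data depth, Discrepancy, Mutual information

## 1. Introduction

Classification of relational data relies on links that say something about the labels beyond what the node attributes say. In network-based logistic regression [20], this information comes from block effects. The depth-based network classification model (DNC) of Zhang et al. [21] adds a second ingredient, the depths of the two endpoints of a link within each class. These authors consider the Mahalanobis, projection and Tukey depths, and they note that there is no systematic rule for choosing among them.

How much label information does the second ingredient supply by itself? With population depths it supplies none, since these are functions of the attributes. DNC, however, substitutes sample depths, and these depend on all the labels. The degree of every node then becomes a noisy measurement of the whole labeling.

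To our knowledge, this question has not been studied. Mutual information is well understood for block models [3], in which a link depends on only two labels. The exact sample Tukey depth function determines the sample [18], and influence functions and limit theorems are available for the Tukey and projection depths [9,16,22]. These results do not quantify what survives noise. The closest work concerns reconstruction from noisy counts [4]. Muthukrishnan and Nikolov [13] showed that, for worst-case point sets, $n^{1-1/d}$ is the critical mean squared error for private release of all halfspace counts. In DNC, a degree measures only a minimal count, with noise variance larger than $n$, and the points are random. Their reconstruction bound therefore does not apply.

Our goal in this paper is to determine the information in this regime. Under the conditions of Section 2.4, the three depths give three different orders, with no logarithmic gaps between the bounds. For the Tukey and projection depths, the upper bounds adapt the entropy argument in Matoušek's proof of the halfspace discrepancy bound [10]. The lower bounds combine a cube-root argument of the type in [8], the smoothing property of the Radon transform [15], and Dupin's centroid property of minimal halfspaces, see [14,17]. The Mahalanobis rate has the form familiar from parametric models [2].

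Section 2 gives the model, a prediction rule and the main results. Section 3 contains examples, and Section 4 discusses open cases. The main proofs are collected in the Appendix.

## 2. Label information in depth-based networks

### 2.1. Background on data depth

Fix $d\ge2$. For $u\in S^{d-1}$ and $t\in\mathbb R$, let $H(u,t)=\{z:u^\top z\le t\}$. We consider three depths $D(x,Q)$ of a point $x$ with respect to a distribution $Q$.

- (Mahalanobis depth (MhD)) $D(x,Q)=\{1+(x-\mu_Q)^\top\Sigma_Q^{-1}(x-\mu_Q)\}^{-1}$, where $\mu_Q$ and $\Sigma_Q$ are the mean and covariance of $Q$.
- (Projection depth (PD), called RPD in [21]) $D(x,Q)=\{1+\sup_u|u^\top x-m(u)|/s(u)\}^{-1}$, where $m(u)$ and $s(u)$ are the median and the median absolute deviation of $u^\top Z$, $Z\sim Q$.
- (Tukey depth (TD)) $D(x,Q)=\inf_u Q\{H(u,u^\top x)\}$.

A median is the midpoint of the median interval. An undefined depth, such as the depth within an empty class, is set to zero.

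### 2.2. The model framework

Let $(X_i,Y_i)$, $1\le i\le n$, be independent, with $X_i\sim P$ and

$$\Pr(Y_i=1\mid X_i)=p(X_i),\qquad \operatorname{logit}p(x)=\beta^\top x.$$

Let $F,G$ be the attribute distributions in classes 1 and 0, and let $F_n,G_n$ be their empirical versions. As in the exact posterior in [21], these are formed from all nodes, whether or not their labels are observed. Given $(X,Y)$, the entries $a_{ij}$, $i\ne j$, of the adjacency matrix $A_n$ are independent Bernoulli variables with means $\pi_{ij}$, where

$$\operatorname{logit}\pi_{ij}=\omega_{Y_iY_j}+\phi_1D(X_i,F_n)+\phi_2D(X_i,G_n)+\phi_3D(X_j,F_n)+\phi_4D(X_j,G_n).\tag{1}$$

The distribution $P$ and the parameters are known, and $P,\beta,\phi$ do not depend on $n$. The first $n_0$ labels are hidden. Write $\mathcal O=(X,Y_{n_0+1},\dots,Y_n)$ for the data other than the network.

**Assumption C1** (*Sparsity without block effects*). We have $\omega_{00}=\omega_{01}=\omega_{10}=\omega_{11}=c_0-\gamma\ln n$ for fixed $c_0$ and $0<\gamma<1$, and $\liminf n_0/n>0$.

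**Assumption C2** (*Smoothness*). We have $\beta\ne0$ and $\phi\ne0$. Moreover, $P$ has a smooth density $f$ which, with all its derivatives, decays faster than any power.

The mean degree has order $\lambda=n^{1-\gamma}$. Assumption C2 covers finite Gaussian mixtures and smooth compactly supported densities.

We measure the contribution of the network by the conditional mutual information and by the optimal reduction of the total Brier score:

$$I_n=I(Y;A_n\mid\mathcal O),\qquad B_n=\sum_{i\le n_0}\Big[E\{Y_i-p(X_i)\}^2-E\{Y_i-E(Y_i\mid\mathcal O,A_n)\}^2\Big].$$

The labels are independent given $\mathcal O$. Subadditivity of entropy and Pinsker's inequality therefore give

$$I_n\ge\sum_{i\le n_0}I(Y_i;A_n\mid\mathcal O)\ge2B_n.\tag{2}$$

### 2.3. Prediction rule

Under Assumption C1 the network terms in the approximate prediction rule of [21] cancel, so a different rule is needed. Put $\bar Y_i=E(Y_i\mid\mathcal O)$ and $\varepsilon_i=Y_i-\bar Y_i$. Let $\bar F_n$ and $\bar G_n$ give $X_i$ weights proportional to $\bar Y_i$ and $1-\bar Y_i$. Define $\bar\pi_{ij}$ by (1) with these distributions in place of $F_n,G_n$. The observable residual out-degrees are

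$$R_i=\frac1{n-1}\sum_{j\ne i}\frac{a_{ij}-\bar\pi_{ij}}{\bar\pi_{ij}(1-\bar\pi_{ij})}.$$

Let

$$\Delta_1(x)=\phi_1\{D(x,F_n)-D(x,\bar F_n)\}+\phi_2\{D(x,G_n)-D(x,\bar G_n)\}.$$

Define $\Delta_2$ likewise with $\phi_3,\phi_4$, and put $\|\Delta\|=\sup_x(|\Delta_1|+|\Delta_2|)$. Given $(X,Y)$, the $R_i$ are independent, with bounded means and with variances $O(1/\lambda)$. Taylor's formula gives

$$E(R_i\mid X,Y)=\Delta_1(X_i)+\zeta+O(\|\Delta\|^2+\|\Delta\|/n),\qquad\zeta=\frac1n\sum_j\Delta_2(X_j).\tag{3}$$

Set $k=d$ for TD and $k=d-1$ for PD. For these two depths we predict $Y_j$ by

$$\hat p_j=p(X_j)+c_1h^{-(k+1)}T_j,\qquad T_j=1_{\mathcal G}\sum_{a=1}^Kw_a(X_j)S_a,\qquad S_a=\frac1n\sum_ie_a(X_i)R_i.\tag{4}$$

Here $e_1,\dots,e_K$ are local contrasts of bandwidth $h$, and $w_a(z)$ is the influence on the $a$th contrast of a label located at $z$. The event $\mathcal G$ has probability tending to one, and $c_1>0$ is a small constant. These objects are specified in the Appendix and depend on $f$ and the parameters.

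### 2.4. Theoretical properties

Below, $c$ and $C$ are positive constants that do not depend on $n$, and $n$ is sufficiently large.

**Theorem 1.** *For TD, under Assumption C1, $I_n\le C\lambda^{d/(d+1)}$ for every distribution $P$. If Assumption C2 also holds, then*

$$B_n\asymp I_n\asymp\lambda^{d/(d+1)}.$$

**Theorem 2.** *For PD, suppose that Assumptions C1 and C2 hold and that $f>0$ everywhere. If $d\ge3$, or if $d=2$ and $\gamma>1/3$, then*

$$B_n\asymp I_n\asymp\lambda^{(d-1)/d}.$$

*If $d=2$ and $\gamma\le1/3$, then $cn^{1/3}/\ln^2n\le2B_n\le I_n\le C\lambda^{1/2}$.*

**Theorem 3.** *For MhD, suppose that Assumptions C1 and C2 hold and that $(\phi_1,\phi_3)\ne0$ and $(\phi_2,\phi_4)\ne0$. Then*

$$I_n=\Big\{\frac{(d+1)(d+2)}4+o(1)\Big\}\ln\lambda.$$

The lower bounds in Theorems 1 and 2 are attained by rule (4), with in-degrees in place of out-degrees if $\phi_1=\phi_2=0$. They require neither symmetry of $P$ nor uniqueness of optimal directions.

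Both exponents equal $k/(k+1)$, where $k$ is the dimension of the family of hyperplanes across which the influence function jumps. Informally, resolving this family at scale $h$ yields $h^{-k}$ contrasts. Each has signal variance $h^{k+1}/n$ and noise variance $1/(n\lambda)$, and the two balance at $h=\lambda^{-1/(k+1)}$.

**Corollary 1.** *For TD, under Assumption C1 and for every $P$, any classifier based on $(\mathcal O,A_n)$ has expected error rate on the hidden nodes at least*

$$E\min\{p(X_1),1-p(X_1)\}-C\{\lambda^{d/(d+1)}/n\}^{1/2}.$$

Indeed, $t\mapsto\min(t,1-t)$ is 1-Lipschitz, so the network lowers the Bayes error rate by at most $(B_n/n_0)^{1/2}$.

## 3. Examples

Simulation Models 1–3 of [21] have Gaussian or Gaussian mixture attributes in $\mathbb R^5$. Keep the values of $\beta$ and $\phi$ used there and impose Assumption C1. All three theorems then apply.

| Depth in (1) | $I_n$ |
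|---|---|
| Any population depth | $0$ |
| Sample MhD | $\{10.5+o(1)\}\ln\lambda$ |
| Sample PD | of order $\lambda^{4/5}$ |
| Sample TD | of order $\lambda^{5/6}$ |

In Model 5 of [21] the attributes lie in $\{0,1\}^5$. Given $X$, the 32 class-1 counts determine $F_n$ and $G_n$, so $I_n\le32\ln(n+1)$ for every depth. Hence the polynomial lower bounds need some condition on $P$.

## 4. Discussion

We have shown that passing from population depths to sample depths creates label information, and that its order distinguishes the three depths. For TD with smooth attributes, the information grows polynomially. It is nevertheless too small to change the limiting error rate, so consistent classification requires unequal block effects.

The same conclusion holds for TD with a single hidden label, where Lemma 1 below, with constant $W$, gives $I_n=O(n^{-\gamma})$. A separation condition on the block effects should therefore be read into Theorem 1 of [21].

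We have not determined the order for PD when $d=2$ and $\gamma\le1/3$. In that range the balancing bandwidth is no larger than $n^{-1/3}$, and our linearization is too coarse. Exact constants in Theorems 1 and 2, and a version of (4) for unknown $f$, also remain open.

## Appendix

We write $\operatorname{Ent}$ for Shannon entropy. Given $\mathcal O$, the $\varepsilon_i$ are independent and centered, and they vanish for $i>n_0$.

**Lemma 1.** *Let $W$ be a discrete function of $(\mathcal O,Y)$. Let $Y'$ be a conditionally independent copy of $Y$ given $(\mathcal O,W)$, with class distributions $F_n',G_n'$. Then*

$$I_n\le\operatorname{Ent}(W\mid\mathcal O)+Cn\lambda E\delta_*^2,$$

*where $\delta_*=\sup_x\{|D(x,F_n)-D(x,F_n')|+|D(x,G_n)-D(x,G_n')|\}\le2$.*

**Proof.** The chain rule gives $I_n\le\operatorname{Ent}(W\mid\mathcal O)+I(Y;A_n\mid\mathcal O,W)$. By convexity, the last term is at most the expected Kullback–Leibler divergence between the network laws under $Y$ and $Y'$. All logits are $-\gamma\ln n+O(1)$, and corresponding logits differ by at most $C\delta_*$. Each link therefore contributes at most $Cn^{-\gamma}\delta_*^2$. □

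**Lemma 2.** *Fix $\mathcal O$ and $k\ge1$. Let $\mathcal S$ be a family of subsets of $\{1,\dots,n\}$ that has, for every $\delta\in(0,1]$, a $\delta n$-net in Hamming distance of size at most $C\delta^{-k}$. For each $h\in(0,1]$ there is a function $W(Y)$ of entropy at most $Ch^{-k}$ such that $W(y)=W(y')$ implies*

$$\max_{S\in\mathcal S}\Big|\sum_{i\in S}(y_i-y_i')\Big|\le C\sqrt{nh}.$$

**Proof.** We use the decomposition of [10]. Let $\mathcal S_j\subset\mathcal S$ be the net for $\delta=2^{-j}$, $0\le j\le J$, where $2^J>n$. Thus $\mathcal S_J=\mathcal S$. Put $\mathcal S_{-1}=\{\emptyset\}$. For $S\in\mathcal S_j$ choose a parent $S^-\in\mathcal S_{j-1}$ with $|S\triangle S^-|\le2^{1-j}n$.

Choose $j_0$ with $2^{-j_0}\le h<2^{1-j_0}$, and set $\eta_j=\sqrt{nh}/(1+|j-j_0|)^2$. Let $W_{j,S}$ be the integer nearest to

$$\eta_j^{-1}\Big(\sum_{i\in S}\varepsilon_i-\sum_{i\in S^-}\varepsilon_i\Big),$$

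and let $W$ list all these integers. Summation along a chain of parents proves the stated implication, since $\sum_j\eta_j\le C\sqrt{nh}$.

Put $t_l=2^l/(1+|l|)^4$. Hoeffding's inequality gives $\Pr(|W_{j,S}|\ge r)\le2\exp(-r^2t_{j-j_0}/4)$ for integers $r\ge1$. Hence $E|W_{j,S}|\le2/\{\exp(t_{j-j_0}/4)-1\}$. By comparison with a geometric law, an integer variable $V$ has entropy at most $C\ln\{1+(E|V|)^{1/2}\}$. It follows that

$$\operatorname{Ent}(W)\le C2^{j_0k}\sum_{l\in\mathbb Z}2^{lk}\ln\Big[1+\Big\{\frac2{e^{t_l/4}-1}\Big\}^{1/2}\Big].$$

The logarithm grows linearly as $l\to-\infty$ and decays doubly exponentially as $l\to\infty$. The series therefore converges. □

**Proof of the upper bound in Theorem 1.** Let $\mathcal S$ consist of the sets $\{i:X_i\in H\}$, where $H$ is a closed halfspace. It contains the full index set, and it induces $O(N^d)$ subsets on any $N$ indices. For such a family, Haussler's packing lemma states that every $\delta n$-separated subfamily has size $O(\delta^{-d})$, see [7] and [11, Chapter 5].

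Apply Lemma 2 with $k=d$ and $h=\lambda^{-1/(d+1)}$. Except with probability $Ce^{-cn}$, both classes have at least $cn$ members under both $Y$ and $Y'$. In that case $\delta_*\le C\sqrt{h/n}$. Lemma 1 gives $I_n\le Ch^{-d}+C\lambda h+o(1)\le C\lambda^{d/(d+1)}$. □

**Uniform estimates.** From now on Assumption C2 holds. For $Q=F,G$, the function $Q\{H(u,t)\}$ is smooth. Rapid decay of $f$ also gives

$$P\{H(u,t)\triangle H(u',t')\}\le C(|u-u'|+|t-t'|).\tag{5}$$

Put $\kappa=(\ln n/n)^{1/2}$, and let $P_n$ be the empirical law of the attributes. There is an event $\Omega_n$ of probability at least $1-n^{-10}$ on which the class proportions are within $C\kappa$ of their means and, for all open or closed halfspaces $H,H'$,

$$P_n(H\triangle H')\le P(H\triangle H')+C\kappa,\tag{6}$$

$$|\nu(H)|\le C\kappa,\qquad|\nu(H)-\nu(H')|\le C\kappa P(H\triangle H')^{1/2}+C\kappa^2.\tag{7}$$

Here $\nu=Q_n-Q$, and $(Q_n,Q)$ is any of $(F_n,F)$, $(\bar F_n,F)$, $(G_n,G)$ and $(\bar G_n,G)$.

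To obtain $\Omega_n$, use the relative Vapnik–Chervonenkis inequality [1, Theorem 5.1]. For at most $n$ i.i.d. observations and a fixed VC class, it implies that, with probability at least $1-n^{-11}$, the count of every set $E$ in the class is within $C\{(n\Pr(E)\ln n)^{1/2}+\ln n\}$ of its mean. Apply it separately to the hidden and the labeled nodes, taking products of a subset of $\{0,1\}$ with an intersection of at most three halfspaces. The weighted measures are covered because $p(x)=\int_0^11\{p(x)>r\}\,dr$ and each set $\{p>r\}$ is a halfspace.

For PD, positivity of $f$ and the implicit function theorem show that $m$ and $s$ are smooth and that $s\ge c$. Define a middle halfspace $H^0(u)=H(u,m(u))$ and two outer halfspaces $H^\pm(u)=H(u,m(u)\pm s(u))$. Let $\nu_0,\nu_\pm$ be their $\nu$-measures. Let $q_0,q_\pm$ be the values of the density of $u^\top Z$, $Z\sim Q$, at the three thresholds. The next lemma is a uniform version of the Bahadur representations in [12].

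**Lemma 3.** *Suppose that $f>0$. On $\Omega_n$, uniformly in $u$, the median $m_n$ and the median absolute deviation $s_n$ under $Q_n$ satisfy*

$$m_n-m=-\frac{\nu_0}{q_0}+O(\kappa^{3/2}),\qquad s_n-s=\frac{(q_+-q_-)\nu_0/q_0-\nu_++\nu_-}{q_++q_-}+O(\kappa^{3/2}).$$

**Proof.** The first bound in (7) gives $m_n-m=O(\kappa)$ and $s_n-s=O(\kappa)$. Let $t_*$ be one of the three thresholds. For $t=t_*+O(\kappa)$, (5) and (7) give

$$Q_n\{H(u,t)\}=Q\{H(u,t_*)\}+q_*(t-t_*)+\nu_*+O(\kappa^{3/2}),$$

and the same holds for open halfspaces. The inequalities defining $m_n$ and $s_n$ now show that both

$$q_0(m_n-m)+\nu_0\quad\text{and}\quad(q_+-q_-)(m_n-m)+(q_++q_-)(s_n-s)+\nu_+-\nu_-$$

are $O(\kappa^{3/2})$. □

If $m$ and $s$ change uniformly by at most $\eta$, with $s$ remaining at least $c$, then the supremum $O$ in the definition of PD increases by at most $(1+O)\eta/c$. So PD changes by at most $\eta/c$. In particular, $\|\Delta\|\le C\kappa$ on $\Omega_n$ for PD, as it is for TD.

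**Proof of the upper bound in Theorem 2.** Take a maximal $\kappa$-separated set of directions. Let $\mathcal S$ consist of the full index set and the index sets cut out by $H^0(u)$ and $H^\pm(u)$, for these directions and both classes.

If $X$ satisfies (6), then Lemma 2 applies with $k=d-1$. For $\delta\ge C\kappa$ the required nets come from (5) and (6), and for smaller $\delta$ we use all of $\mathcal S$. Take $h=\lambda^{-1/d}$. If (6) fails, let $W$ be constant.

Suppose that both $(X,Y)$ and $(X,Y')$ lie in $\Omega_n$. By Lemma 2 and (7), $F_n-F_n'$ and $G_n-G_n'$ are $O(\sqrt{h/n}+\kappa^{3/2})$ on the middle and outer halfspaces in every direction. Since $h\ge n^{-1/2+\gamma/2}$, the first term dominates. Lemma 3 gives $\delta_*\le C\sqrt{h/n}$. Lemma 1 then gives $I_n\le Ch^{-(d-1)}+C\lambda h+o(1)\le C\lambda^{(d-1)/d}$. □

For the lower bounds in Theorems 1 and 2 we may assume that $(\phi_1,\phi_2)\ne0$, after transposing $A_n$ if necessary. Recall that $k=d$ for TD and $k=d-1$ for PD.

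**Lemma 4.** *Near some point $x_0$ with $f(x_0)>0$ there are smooth coordinates $(\xi,\tau)\in\mathbb R^k\times\mathbb R^{d-k}$ centered at $x_0$, smooth functions $b_0,\dots,b_L$, and smooth halfspace-valued maps $H_1,\dots,H_L$ with the following properties.*

*(a) On $\Omega_n$, uniformly for $x$ near $x_0$,*

$$\Delta_1(x)=\frac1n\sum_j\varepsilon_j\psi(x,X_j)+O(\kappa^{4/3}),\qquad\psi(x,z)=b_0(x)+\sum_{l=1}^Lb_l(x)1\{z\in H_l(x)\}.$$

*(b) For fixed $\tau$, each map $\xi\mapsto H_l$ is an immersion into $S^{d-1}\times\mathbb R$. The map $H_1$ does not depend on $\tau$.*

*(c) We have $b_1(x_0)\ne0$. The hyperplane $\partial H_1(x_0)$ meets $\{f>0\}$ and differs from every $\partial H_l(x_0)$ with $l\ge2$.*

**Proof.** *Step 1: regular directions.* For $Q=F,G$, put $\Phi(x,u)=Q\{H(u,u^\top x)\}$ for TD and $\Phi(x,u)=\{m(u)-u^\top x\}/s(u)$ for PD. The depths are $\min_u\Phi$ and $(1-\min_u\Phi)^{-1}$, respectively.

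On $\{f>0\}$ we have $\nabla_x\Phi=\eta(x,u)u$, where $\eta$ is nonzero and of fixed sign. Hence the mixed derivative of $\Phi$ in $x$ and $u$ has rank $d-1$. By the parametric form of Sard's theorem, for almost every $x\in\{f>0\}$ all critical points of $\Phi(x,\cdot)$ are nondegenerate.

The function $\min_u\Phi$ is locally Lipschitz, hence differentiable almost everywhere. At a point of differentiability its gradient equals $\eta(x,u)u$ for every minimizer $u$, so the minimizer is unique.

Let $\mathcal X\subset\{f>0\}$ be the set where both classes have a unique nondegenerate minimizer $u_Q(x)$. We have shown that it is nonempty. By the implicit function theorem and compactness of the sphere, $\mathcal X$ is open, $u_Q$ is a smooth submersion on it, and, locally uniformly in $x$,

$$\Phi(x,u)-\Phi(x,u_Q(x))\ge c|u-u_Q(x)|^2\quad\text{for all }u.$$

*Step 2: linearization.* On $\Omega_n$, the version of $\Phi$ for $Q_n$ is $\Phi_n=\Phi+\Lambda_n+O(\kappa^{3/2})$, uniformly for bounded $x$. For TD, $\Lambda_n=\nu\{H(u,u^\top x)\}$. For PD, Lemma 3 shows that $\Lambda_n$ is a combination of $\nu_0,\nu_+,\nu_-$ with smooth coefficients. The coefficients of $\nu_\pm$ are $\pm\Phi/\{s(q_++q_-)\}$. They are nonzero at $u_Q(x)$, because $\Phi$ is odd in $u$ and has a unique minimizer.

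By (5) and (7), $|\Lambda_n(x,u)-\Lambda_n(x,u')|\le C\kappa|u-u'|^{1/2}+C\kappa^2$. Since $\sup_{r\ge0}(C\kappa r^{1/2}-cr^2)=O(\kappa^{4/3})$, we obtain

$$\inf_u\Phi_n(x,u)=\min_u\Phi(x,u)+\Lambda_n(x,u_Q(x))+O(\kappa^{4/3}).$$

Subtract the resulting depth expansions for $F_n$ and $\bar F_n$, and use

$$(F_n-\bar F_n)(H)=\frac{\sum_j\varepsilon_j\{1_H(X_j)-\bar F_n(H)\}}{\sum_jY_j}=\frac{\sum_j\varepsilon_j\{1_H(X_j)-F(H)\}}{n\Pr(Y_1=1)}+O(\kappa^2).$$

The corresponding formula for $G$ has the opposite sign. This proves (a) near any point of $\mathcal X$, with one halfspace per class for TD and three for PD. A class whose coefficient in $\Delta_1$ is zero is omitted.

*Step 3: absence of cancellation.* Consider a hyperplane $\partial H(u,t)$ that meets $\{f>0\}$. Let $q>0$ and $z_Q$ be the integral and the centroid of the density of $Q$ on it. If $(u,t)$ moves with velocity $(\dot u,\dot t)$, the derivative of $Q\{H(u,t)\}$ is

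$$q(\dot t-\dot u^\top z_Q).\tag{8}$$

Since $dF/dG$ is proportional to $\exp(\beta^\top z)$, we also have

$$\beta^\top z_F>\beta^\top z_G\quad\text{unless }u\text{ is parallel to }\beta.\tag{9}$$

For TD, (8) shows that $x$ is the centroid of its minimal hyperplane. The map from $x$ to its minimal halfspace thus has a smooth left inverse and is an immersion. As $u_F$ is a submersion, we can choose $x_0\in\mathcal X$ with $u_F(x_0)$ not parallel to $\beta$. By (9), the minimal hyperplanes of $F$ and $G$ at $x_0$ differ. So (b) and (c) hold with $\xi=x-x_0$.

For PD, suppose that the two classes had the same pair of outer hyperplanes at every $x\in\mathcal X$. Their middle hyperplanes would then agree, so their median functions would agree on the open set $u_F(\mathcal X)$. By (8), the median function and its derivative determine the centroid of the middle hyperplane. This contradicts (9).

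Choose $x_0$ at which the two pairs differ. One of the four outer hyperplanes then differs from the other five hyperplanes. This is clear if the two directions are not parallel. Otherwise, take the outermost hyperplane on a side where the pairs disagree. Call its halfspace $H_1$. If only one class is present, take either of its outer halfspaces. This gives (c).

Suppose, without loss of generality, that $H_1$ belongs to $F$. Let $\xi$ be $u_F(x)$ expressed in a chart. Let $\tau$ be a linear function of $x-x_0$ that is nonzero on the one-dimensional kernels of both $du_F(x_0)$ and $du_G(x_0)$. These are local coordinates satisfying (b). □

Let $\mathbb H^r$ denote the $L^2$ Sobolev space of order $r$. The next lemma is a weighted form of the classical smoothing estimate for the Radon transform [15].

**Lemma 5.** *The map sending $v$ to the function $(u,t)\mapsto\int_{H(u,t)}v\,dP$ is bounded from $L^2(P)$ to $\mathbb H^{(d+1)/2}_{\rm loc}(S^{d-1}\times\mathbb R)$.*

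**Proof.** Let $\|v\|_{L^2(P)}=1$ and $\varphi=vf$. For each $r$, the $L^1$ and $L^2$ norms of $(1+|z|)^r\varphi$ are bounded by a constant. After a rotation, parametrize halfspaces locally as $\{z_d\le t+y^\top z'\}$, where $z=(z',z_d)$.

Convolve the transform in $t$ with a Schwartz function whose Fourier transform equals one on $[-1,1]$. The result has bounded derivatives of every order. The Fourier transform in $t$ of the remainder is $\sigma^{-1}\hat\varphi(-\sigma y,\sigma)$, multiplied by a bounded function of $\sigma$ that vanishes on $[-1,1]$.

The substitution $(y,\sigma)\mapsto(-\sigma y,\sigma)$ has Jacobian $|\sigma|^{d-1}$, and each derivative in $y$ costs at most a factor $|\sigma|$. Hence, for a smooth cutoff $\chi$ and each multi-index $\alpha$,

$$\iint_{|\sigma|\ge1}|\sigma|^{d+1-2|\alpha|}\big|\partial_y^\alpha\{\chi(y)\sigma^{-1}\hat\varphi(-\sigma y,\sigma)\}\big|^2dy\,d\sigma\le C\sum_{|\alpha'|\le|\alpha|}\|\partial^{\alpha'}\hat\varphi\|_2^2\le C.$$

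For $|\sigma|\ge1$ we have $(1+\sigma^2+|\eta|^2)^{(d+1)/2}\le C|\sigma|^{d+1}(1+|\eta|^2/\sigma^2)^d$. Plancherel's theorem in $y$, with dual variable $\eta$, completes the proof. □

**Proof of the lower bounds in Theorems 1 and 2.** Put $h=\max\{\lambda^{-1/(k+1)},n^{-1/3}\ln^2n\}$. Then

$$h^{k+1}\ge1/\lambda=n^{\gamma-1},\qquad\kappa^{8/3}=o(h/n).\tag{10}$$

We show that $B_n\ge ch^{-k}$. By (2) this suffices, since the first term in the maximum dominates when $k\ge2$ or $\gamma>1/3$, and the second dominates otherwise.

*Step 1: the contrasts.* Let $U$ be a small coordinate cube $[-r_0,r_0]^d$ from Lemma 4, and let $\tilde f$ be the density of $P$ in these coordinates. Take a nonzero smooth radial function $g_0$ supported in the unit ball of $\mathbb R^k$. Let $g$ be the $k$th power of the Laplacian applied to $g_0$. Then $g$ is radial and nonzero, and $\int g=0$.

Let $\xi_1,\dots,\xi_K$ be the points of $3h\mathbb Z^k$ in $[-r_0/2,r_0/2]^k$, so that $K\asymp h^{-k}$. Define

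$$g_a(\xi)=h^{-k/2}g\{(\xi-\xi_a)/h\},\qquad e_a=1_Ug_a/\tilde f,$$

$$w_a(z)=\int e_a(x)\psi(x,z)\,dP(x)=\int g_a(\xi)\Psi(\xi,z)\,d\xi.$$

Here $\Psi$ is the integral of $\psi$ over $\tau\in[-r_0,r_0]^{d-k}$, with $\Psi=\psi$ when $k=d$. Under $P$ we have $Ee_a=0$, $Ee_a^2\le C$ and $E|e_a|\le Ch^{k/2}$. With $w=(w_1,\dots,w_K)^\top$, we claim that

$$\sup_z|w(z)|^2\le C,\qquad\Big\|\int ww^\top dP\Big\|_{\rm op}\le Ch^{k+1},\qquad\int w_a^2\,p(1-p)\,dP\ge ch^{k+1}.\tag{11}$$

The first bound is Bessel's inequality, since the $g_a$ have disjoint supports and $\Psi$ is bounded.

For the second bound, let $y\in\mathbb R^K$ be a unit vector. The function $\sum_ay_ag_a$ has $L^2$ norm $O(1)$ and, by the choice of $g$, $\mathbb H^{-2k}$ norm $O(h^{2k})$. By interpolation, its $\mathbb H^{-(k+1)/2}$ norm is $O(h^{(k+1)/2})$.

Now let $\|v\|_{L^2(P)}=1$. By the Sobolev trace theorem, restriction to a $k$-dimensional submanifold of $S^{d-1}\times\mathbb R$ maps $\mathbb H^{(d+1)/2}_{\rm loc}$ to $\mathbb H^{(k+1)/2}_{\rm loc}$. For small $r_0$, Lemma 4(b) makes this applicable to each $H_l$, uniformly in $\tau$. Lemma 5 therefore shows that $\xi\mapsto\int\Psi(\xi,z)v(z)\,dP(z)$ has bounded $\mathbb H^{(k+1)/2}$ norm on the cube. Duality gives $|\int y^\top w\,v\,dP|\le Ch^{(k+1)/2}$, as required.

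For the third bound, write $H_1=\{z:\theta(\xi,z)\ge0\}$, where $\theta(\xi,z)=t(\xi)-u(\xi)^\top z$. Since $H_1$ is an immersion, the affine function $\nabla_\xi\theta(0,\cdot)$ does not vanish identically on $\partial H_1(x_0)$. By Lemma 4(c), this hyperplane therefore contains a point $z_0$ that lies on none of the other hyperplanes and satisfies $f(z_0)>0$ and $v_0=\nabla_\xi\theta(0,z_0)\ne0$.

The continuous function

$$\Gamma(y)=\int g(\xi)1\{y+v_0^\top\xi\ge0\}\,d\xi$$

is not identically zero. Otherwise all one-dimensional marginals of the radial function $g$ would vanish, forcing $g=0$. So $|\Gamma|\ge c$ on some bounded interval $J$.

Fix a small $\eta>0$. Choose a ball $V$ around $z_0$, and then $r_0$, so small that the following conditions hold:

- $f\ge c$ on $V$, and $|b_1|\ge c$ on $U$;
- $|\nabla_\xi\theta-v_0|\le\eta$ on $U\times V$;
- for $x\in U$, the hyperplane $\partial H_1(x)$ meets the concentric ball of half the radius, and the other hyperplanes miss $V$.

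For $z\in V$, all terms of $\Psi$ except the one with $l=1$ are smooth in $\xi$. Since $\int g=0$, they contribute $O(h^{k/2+1})$ to $w_a(z)$. If also $\theta(\xi_a,z)=hy$ with $y\in J$, then

$$w_a(z)=h^{k/2}\big[\bar b(\xi_a)\{\Gamma(y)+O(\eta)\}+O(h)\big],\qquad\bar b=\int b_1\,d\tau.$$

The constant in $O(\eta)$ depends only on $g$ and $v_0$. Thus $|w_a|\ge ch^{k/2}$ on a slab in $V$ of volume at least $ch$. This proves (11).

*Step 2: signal and error.* Write $S_a=L_a+r_a+Z_a$, where

$$L_a=\frac1n\sum_j\varepsilon_jw_a(X_j),\qquad Z_a=S_a-E(S_a\mid X,Y).$$

By (10) and (11), $EL_a^2\asymp h^{k+1}/n$ and $EZ_a^2\le C/(n\lambda)\le Ch^{k+1}/n$. On $\Omega_n$, (3) and Lemma 4(a) give

$$r_a=\frac1n\sum_j\varepsilon_j\Big\{\frac1n\sum_ie_a(X_i)\psi(X_i,X_j)-w_a(X_j)\Big\}+\frac\zeta n\sum_ie_a(X_i)+O(\kappa^{4/3})\frac1n\sum_i|e_a(X_i)|.$$

The expression in braces depends only on $X$ and has second moment $O(1/n)$. The first term therefore has second moment $O(n^{-2})$. On $\Omega_n$, the other two terms have second moments $O(\kappa^2/n)$ and $O\{\kappa^{8/3}(h^k+n^{-1})\}$. Outside $\Omega_n$ we use $r_a^2\le Ch^{-k}\le Cn$. By (10), it follows that $Er_a^2=o(h^{k+1}/n)$, uniformly in $a$.

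*Step 3: the gain.* We use the matrix Chernoff inequality [19]. For independent positive semidefinite $K\times K$ matrices of norm at most $R$, whose expected sum has norm at most $\mu$, it bounds by $Ke^{-\mu/R}$ the probability that the sum has norm greater than $e^2\mu$. By (10) and (11), for large $C$ the event

$$\mathcal G=\Big\{\Big\|\sum_jw(X_j)w(X_j)^\top\Big\|_{\rm op}\le Cnh^{k+1}\Big\}$$

fails with probability at most $K\exp(-cn^\gamma)$.

Since $L_a$ is bounded and $E(1_{\mathcal G}L_aZ_a)=0$, the variables in (4) satisfy

$$E\sum_{j\le n_0}\varepsilon_jT_j=n\sum_aE\{1_{\mathcal G}L_a(L_a+r_a)\}\ge ch,$$

$$E\sum_{j\le n_0}T_j^2\le Cnh^{k+1}\sum_aES_a^2\le Ch^{k+2}.$$

Rule (4) therefore reduces the total Brier score by at least $(2cc_1-Cc_1^2)h^{-k}$. For small $c_1$ this is a positive multiple of $h^{-k}$. The posterior mean does at least as well, so $B_n\ge ch^{-k}$. □

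**Proof of Theorem 3.** Let $v(z)$ list the $q=(d+1)(d+2)/2$ monomials of degree at most two, starting with 1. Put $M=n^{-1}\sum_i\varepsilon_iv(X_i)$. The unnormalized moment vectors of the two classes are

$$\frac1n\sum_i\bar Y_iv(X_i)+M\qquad\text{and}\qquad\frac1n\sum_i(1-\bar Y_i)v(X_i)-M.$$

By the Rosenthal and Markov inequalities, $M$ and the two averages are within $n^{-1/2+\gamma/4}$ of their means, except with probability $n^{-10}$. Near those means, MhD is a smooth function of the moment vector, and its first two derivatives are bounded uniformly in $x$.

*Step 1: upper bound.* Let $W$ be the point of $\mathbb Z^q$ nearest to $\sqrt{n\lambda}\,M$. Since $E|W|^2\le C\lambda$, we have $\operatorname{Ent}(W)\le(q/2)\ln\lambda+C$. Moreover, $\delta_*\le C/\sqrt{n\lambda}$ except with probability $2n^{-10}$. Lemma 1 gives $I_n\le(q/2)\ln\lambda+C$.

*Step 2: estimation of $M$.* On the event above, Taylor's formula gives

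$$\Delta_r(x)=J_r(x)^\top M+O\{(n\lambda)^{-1/2}\},\qquad r=1,2.$$

The $J_r$ are fixed bounded rational functions that vanish at infinity. We claim that $\Xi=\operatorname{Cov}J_1(X_1)+\operatorname{Cov}J_2(X_1)$ is invertible.

If $y^\top\Xi y=0$, each $y^\top J_r$ is constant on an open set and hence identically zero. Put $\Pi_Q=1/D(\cdot,Q)$. Let a dot denote the derivative when the two moment vectors move in the directions $y$ and $-y$. Then

$$\phi_1\dot\Pi_F\Pi_G^2+\phi_2\dot\Pi_G\Pi_F^2=0,\qquad\phi_3\dot\Pi_F\Pi_G^2+\phi_4\dot\Pi_G\Pi_F^2=0.$$

The quadratics $\Pi_F,\Pi_G$ have no real zeros, so they are irreducible over $\mathbb R$. They are not proportional, because $\beta^\top\mu_F>\beta^\top\mu_G$. Hence the quartic $\Pi_F^2$ divides $\phi_1\dot\Pi_F$ and $\phi_3\dot\Pi_F$, which have degree at most two. Thus $\dot\Pi_F=0$, and likewise $\dot\Pi_G=0$.

The means and covariances of both classes therefore have zero derivative. This says that $y=y_1\int v\,dF=y_1\int v\,dG$. Since $\mu_F\ne\mu_G$, we get $y=0$, which proves the claim.

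Let $R_i'$ be the residual in-degrees, defined in the same way as $R_i$, and set

$$\hat M=\Xi^{-1}\frac1n\sum_i\big[\{J_1(X_i)-EJ_1(X_1)\}R_i+\{J_2(X_i)-EJ_2(X_1)\}R_i'\big].$$

The link noise contributes $O_p\{(n\lambda)^{-1/2}\}$ to $\hat M$. The sample means and second moments of the $J_r$ have errors $O_p(n^{-1/2})$. Hence (3) and its analogue for $R_i'$ give $\sqrt n(\hat M-M)=O_p(\lambda^{-1/2})$.

*Step 3: lower bound.* Put $\delta=\lambda^{-1/2}\ln n$ and $\mathcal E=\{\sqrt n|\hat M-M|\le\delta\}$. Then $\Pr(\mathcal E)\to1$. Let $\Pr^*$ be the law under which $Y$ and $A_n$ keep their conditional distributions given $\mathcal O$ but are conditionally independent.

Esseen's inequality [5,6] bounds the probability that a random vector in $\mathbb R^q$ lies in any given ball of radius $\delta$ by $C\delta^q\int_{|t|\le1/\delta}|\varphi(t)|\,dt$, where $\varphi$ is its characteristic function. For $\sqrt nM$, conditionally on $\mathcal O$,

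$$|\varphi(t)|\le\prod_{i\le n_0}\Big[1-p(X_i)\{1-p(X_i)\}\{1-\cos(t^\top v(X_i)/\sqrt n)\}\Big].$$

The monomials are linearly independent on a ball where $f>0$, and $1/\delta=o(\sqrt n)$. Hence $E|\varphi(t)|\le(1-c|t|^2/n)^{n_0}\le e^{-c'|t|^2}$ for $|t|\le1/\delta$, with $c'>0$. It follows that $\Pr^*(\mathcal E)\le C\delta^q$.

Finally, $I_n$ is the Kullback–Leibler divergence of $\Pr$ from $\Pr^*$. The data processing inequality gives

$$I_n\ge\Pr(\mathcal E)\ln\frac1{\Pr^*(\mathcal E)}-\ln2\ge\{q/2-o(1)\}\ln\lambda.\qquad\square$$
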